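\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathptmx}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lp}[1]{\mathrm{Lip}_1(#1)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}

\title{The Exact Price of Replacing Commitment by Noise\\ in a Market of Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
We study strategic classification when several institutions classify the same individuals, who can change their features at a cost. Braverman and Garg argued that such a market cannot be held to an efficient randomized policy, and suggested making the features noisy instead. They left the analysis of the market open. We determine how much of the value of joint commitment one public noisy signal can recover.

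Our results are as follows.
\begin{itemize}
\item Consider $k$ institutions of equal size, ordered by selectivity, with any finite feature space and any sub-additive costs. There is an efficiently computable noise with an equilibrium in which nobody manipulates and the market gains at least $1/H_k$ of what the most efficient joint commitment gains. Here $H_k=1+\frac12+\dots+\frac1k$. We also find the exact ratio for unequal sizes.
\item A second guarantee does not depend on the number or the sizes of the institutions. The gains $N$, $G$ and $I$ from noise, from joint commitment and from non-manipulable features satisfy $G\le N\ln(eI/N)$.
\item Both guarantees are tight, against every noise and every equilibrium, even when all the institutions have nearly the same objective. Without an ordering by selectivity, noise may recover nothing.
\item Suppose that acceptance thresholds are spread uniformly across the market. Then, for arbitrary private manipulation costs, noise reproduces exactly the incentives of the most efficient joint commitment and keeps half of the institutions' gain. The constant is tight.
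\end{itemize}
\end{abstract}

\section{Introduction}\label{sec:intro}

A student takes one test and sends the score to many colleges. How much she spends on inflating the score depends on how all of them respond to it. In strategic classification \cite{BS11,HMPW16}, a decision maker (the Jury) anticipates such behavior and commits to a classifier before the individuals (the contestants) choose their features.

Braverman and Garg \cite{BG20} showed that the most \emph{efficient} classifier, once the effort wasted by qualified contestants is counted, may have to be randomized. It raises the probability of acceptance so slowly that manipulation never pays. They also showed that this policy is unstable, because a Jury who faces honest contestants prefers a threshold. The difficulty is greatest in a market. There the incentive to manipulate is created by all the Juries together, so they would have to coordinate as well as commit.

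The remedy suggested in \cite{BG20} is to change what the Juries see. If the testing agency adds noise to the score, then acceptance is random even when every Jury does what is best for herself. Markets are the motivation for this proposal, but its support in \cite{BG20} consists of one-dimensional examples with a single Jury. We ask the question for the market itself: \emph{how much of the value of coordination and commitment can be obtained from noise alone?}

For a single Jury the answer is all of it, by a theorem of Whitmeyer \cite{Whi19}. The agency flips the Jury's coin for her and reports the result. With two Juries this no longer works. Suppose that the market can reward a high score only a little before students start to game it. The efficient policy lets the college that benefits most use the score, and tells the other college to ignore it. But a published score is available to both, and the second college will use it whenever it helps her at all. The agency can stop her only by degrading the score for everyone.

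\subsection{Our contributions}

We consider markets in which the Juries are ordered by selectivity. For example, they may agree on who is qualified but attach different penalties to a false positive. A contestant's reward is the share of the market that accepts her. We measure three gains, each relative to a market with no information:
\begin{itemize}
\item $I$, the gain if the features could not be manipulated;
\item $G$, the gain in efficiency if the Juries jointly commit to the best randomized classifiers;
\item $N$, the gain from the best public noise under which no contestant wants to manipulate and no Jury wants to change her classifier.
\end{itemize}
Always $0\le N\le G\le I$. The feature space is an arbitrary finite set, so the dimension plays no role.

\subsubsection{What noise recovers}

\begin{theorem*}[Informal statement of Theorems \ref{thm:main} and \ref{thm:tight}]
For $k$ Juries of equal size and any sub-additive cost function,
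\[
G\le H_k\cdot N\qquad\text{and}\qquad G\le N\ln(eI/N).
\]
The second inequality holds for all sizes. Neither can be improved, even by equilibria in which contestants manipulate.
\end{theorem*}

The noise turns the features into one of $k+1$ grades, and each Jury uses a deterministic cutoff. The second inequality shows that a large market is an obstacle only when commitment itself achieves little. For instance, if $G\ge I/2$ then $N\ge0.37\,G$, however many Juries there are. On the other hand, the factor $H_k$ is approached by Juries who are all arbitrarily close to maximizing accuracy.

The proof has two steps. First, we show that the worst case has only two features. The multipliers of the incentive constraints form a flow, and we use this flow to cut the population into pairs. The optimal noises for the pairs need not combine into a noise that prevents manipulation, but duality shows that their total value is a lower bound anyway. Second, for a pair we construct signals that are just too weak to interest the Juries who value them least. These signals yield a single inequality (Claim \ref{cl:key}), from which both bounds follow.

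\subsubsection{Subpopulations with different costs}

When costs differ across subpopulations, an efficient policy may allow some manipulation. We treat this case for the market with uniformly spread thresholds, which rewards a contestant by her posterior probability of being qualified.

\begin{theorem*}[Informal statement of Theorem \ref{thm:private}]
In the uniform market, for arbitrary private costs, there is a noise with an equilibrium in which every contestant has the same behavior, cost and expected reward as under the most efficient joint commitment. The Juries keep at least half of their gain, and this is tight.
\end{theorem*}

\subsection{Related Work}

Our notions of efficiency, noise and equilibrium come from \cite{BG20}, and Lemma \ref{lem:lip} adapts their characterization of the most efficient classifier. The closest result to ours is \cite[Theorem 3.3]{Whi19}: a receiver with two actions does as well by garbling the sender's message as by committing. This covers $k=1$. Our market is equivalent to one receiver with $k+1$ actions whose payoff is concave in the sender's reward. Thus Theorem \ref{thm:main} also gives the worst-case ratio between arbitration and mediation (in the terminology of \cite{GHPS09}) for such a receiver when lying is costly. We know of no earlier bound on this ratio. In evidence games, where each lie is free or impossible, commitment has no value for a receiver with two actions or a suitably concave payoff \cite{GR06,She11,HKP17}. The last assertion of Theorem \ref{thm:main} is a mediated version of that fact.

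Frankel and Kartik \cite{FK22} show that a committed decision maker should under-use manipulable data, and Ball \cite{Bal25} shows that an intermediary's score mitigates the lack of commitment. Both study linear rules, quadratic costs and accuracy. Perez-Richet and Skreta \cite{PS22} design tests against falsification for a binary decision. Saeedi and Shourideh \cite{SS20} characterize by majorization the expected scores that a rating system can produce, when these scores are ordered like the true values (see also \cite{DS24}). Their construction randomizes between revealing and pooling. Ours in Section \ref{sec:private} does too, but the scores need not be so ordered. Games among several decision makers who face reacting data are studied in \cite{NFD23}, with a focus on convergence.

Reading incentive multipliers as flows is familiar from auction design \cite{CDW16}. The reduction to two features is in the spirit of Roughgarden's theorem that the price of anarchy is attained on the simplest networks \cite{Rou03}.

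\subsection{Organization}

Section \ref{sec:model} describes the market. Section \ref{sec:main} proves the two guarantees, and Section \ref{sec:tight} shows that they are tight. Section \ref{sec:private} treats private costs.

\section{Preliminaries}\label{sec:model}

We write $a^+=\max\{a,0\}$. For $0<a\le b$, let
\[
\varphi(a,b)=a\ln(eb/a),
\]
and let $\varphi(0,b)=0$. The function $\varphi$ is concave and positively homogeneous, and hence super-additive. It is nondecreasing in $a$, and $\varphi(b,b)=b$.

\subsection{The Model}

Let $\X$ be a finite set of features with distribution $\pi$. Changing one's feature from $x$ to $y$ costs $c(x,y)\ge0$. We assume that $c(x,x)=0$ and that $c$ is \emph{sub-additive}: $c(x,z)\le c(x,y)+c(y,z)$. It need not be symmetric. This includes the simple cost functions of \cite{BG20}. Let $\Lp{c}$ be the set of $q:\X\to[0,1]$ such that $q(y)-q(x)\le c(x,y)$ for all $x,y$.

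There are $k$ Juries with market shares $w_i>0$ that sum to 1. Put $W_n=w_1+\dots+w_n$ and $W_0=0$. Jury $i$ gets $v_i(x)\in\R$ from accepting a contestant whose true feature is $x$, and 0 from rejecting her. We assume that the market is \emph{ordered}:
\[
v_1(x)\ge v_2(x)\ge\dots\ge v_k(x)\qquad\text{for all }x\in\X.
\]
The effort of a contestant with true feature $x$ is counted with a weight $\beta(x)\ge v_1(x)^+$.

In the leading example, $h(x)$ is the probability of being qualified, $\beta=h$, and
\begin{equation}\label{eq:lead}
v_i(x)=h(x)-r_i\,(1-h(x)),\qquad 0\le r_1\le\dots\le r_k.
\end{equation}
Here $r_i$ is Jury $i$'s penalty for a false positive. For $k=1$ and $r_1=1$, the utility and efficiency defined next are those of \cite{BG20}, up to an additive constant.

\medskip\noindent\textbf{Joint commitment}: The Juries publish a \emph{profile} of classifiers $f_i:\X\to[0,1]$. The reward at feature $y$ is $q(y)=\sum_iw_if_i(y)$. A contestant at $x$ moves to a (possibly random) feature $\Delta(x)$ that maximizes $q(y)-c(x,y)$. The market's utility and the efficiency are
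\[
U=\sum_iw_i\,\E\big[f_i(\Delta(x))\,v_i(x)\big],\qquad E=U-\E\big[\beta(x)\,c(x,\Delta(x))\big],
\]
where $x\sim\pi$. Without information, the market's utility is
\[
U_0=\sum_iw_i\Big(\sum_x\pi(x)v_i(x)\Big)^+.
\]
A \emph{gain} is a utility or an efficiency minus $U_0$. We let $G$ be the largest value of $E-U_0$ over all profiles and best responses, and we let $I=\sum_iw_i\sum_x\pi(x)v_i(x)^+-U_0$.

\medskip\noindent\textbf{Noise}: A noise assigns to each feature $y$ a distribution $p_y$ on a finite set of signals. When a contestant presents $y$, one signal $s\sim p_y$ is drawn, and all the Juries see only $s$. Classifiers are now functions of $s$, and the reward at $y$ is $q(y)=\sum_sp_y(s)\sum_iw_if_i(s)$. The classifiers and $\Delta$ form an \emph{equilibrium} if $\Delta$ is a best response to $q$, and each $f_i$ maximizes $\E[f_i(s)v_i(x)]$ with $\Delta$ held fixed. This is the condition of \cite[Section 4]{BG20}, imposed on every Jury.

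\emph{Remark}: In \cite{BG20}, a contestant chooses the highest reward among the moves whose benefit exceeds their cost. Theorems \ref{thm:main} and \ref{thm:tight} hold under that rule too. Nobody moves under it when $q\in\Lp{c}$, it satisfies \eqref{eq:sandwich} below, and on two features it is a best response in our sense.

\subsection{Two Linear Programs}

\begin{lemma}\label{lem:lip}
The gain $G$ is attained by a profile whose reward is in $\Lp{c}$, with nobody moving.
\end{lemma}

\begin{proof}
Take any profile and best response, and let $u(x)=\max_y\{q(y)-c(x,y)\}$. Sub-additivity gives $u\in\Lp{c}$. Also
\begin{equation}\label{eq:sandwich}
0\le q(\Delta(x))-u(x)\le c(x,\Delta(x)).
\end{equation}
Let $g_i(x)=f_i(\Delta(x))\,u(x)/q(\Delta(x))$, with $0/0=0$, averaged over $\Delta(x)$ if it is random. The profile $g$ has reward $u$, so staying is a best response. Compared with the old outcome, no Jury accepts $x$ more often, and by \eqref{eq:sandwich} the share that accepts $x$ falls by at most $c(x,\Delta(x))$. The utility lost on $x$ is therefore at most $v_1(x)^+c(x,\Delta(x))$, which is at most the weighted effort saved. Finally, the profiles with reward in $\Lp{c}$ form a polytope, so the maximum is attained.
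\end{proof}

Our noises output a \emph{grade} $n\in\{0,\dots,k\}$, which Juries $1,\dots,n$ are meant to accept. The following definitions, and those of $U_0$ and $I$, apply to any nonnegative measure $\pi$. A \emph{table} for $\pi$ is an array $m(x,n)\ge0$ with $\sum_nm(x,n)=\pi(x)$. It is \emph{obedient} if, for every grade $n$,
\[
\sum_xm(x,n)v_i(x)\ge0\quad\text{for }i\le n,\qquad\qquad\sum_xm(x,n)v_i(x)\le0\quad\text{for }i>n.
\]
Its utility, and its reward at a feature with $\pi(x)>0$, are
\[
U(m)=\sum_{x,n}m(x,n)\sum_{i\le n}w_iv_i(x),\qquad q_m(x)=\frac1{\pi(x)}\sum_nm(x,n)W_n.
\]
An obedient table has $U(m)=\sum_iw_i\sum_n(\sum_xm(x,n)v_i(x))^+$, so its gain lies in $[0,I]$. A sum of obedient tables is obedient for the sum of the measures. Since the market is ordered, giving everybody the grade $\#\{i:\sum_x\pi(x)v_i(x)>0\}$ is obedient. We call this the \emph{blank} table. It has gain 0 and a constant reward.

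Let $N$ be the largest gain of an obedient table for $\pi$ subject to
\begin{equation}\label{eq:ic}
q_m(y)-q_m(x)\le c(x,y)\qquad\text{for all $x,y$ in the support of $\pi$.}
\end{equation}
This is a feasible linear program with $(k+1)|\X|$ variables. A solution defines the noise $p_x(n)=m(x,n)/\pi(x)$. A feature outside the support receives the grade distribution of a supported feature with the lowest reward. Under this noise, it is an equilibrium for nobody to move and for Jury $i$ to use the classifier $\one_{n\ge i}$. Both the utility and the efficiency of this equilibrium equal $U_0+N$.

\section{Noise Recovers a Harmonic Share of the Value of Commitment}\label{sec:main}

Define
\[
\Lambda(w)=\max\sum_{j=1}^k\frac{\omega_j}{\omega_1+\dots+\omega_j},
\]
where the maximum is over the orderings $(\omega_1,\dots,\omega_k)$ of the shares. For equal shares, $\Lambda(w)=H_k$. In general, $1\le\Lambda(w)\le\min\{k,\,1+\ln(1/\min_iw_i)\}$.

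\begin{theorem}\label{thm:main}
For every finite feature space, distribution $\pi$, sub-additive cost function and ordered market, there is a noise with $k+1$ grades, computable in polynomial time, with the following property. It has an equilibrium in which nobody manipulates, each Jury uses a deterministic cutoff, and the gain $N$ satisfies
\[
G\le\Lambda(w)\cdot N\qquad\text{and}\qquad G\le\varphi(N,I)=N\ln(eI/N).
\]
If every cost is either 0 or at least 1, then $N=G$.
\end{theorem}

The noise is the solution of the linear program above. It remains to bound its value.

\subsection{The Worst Case Has Two Features}

For a population supported on an ordered pair $(x,y)$, the \emph{gap} of a profile or a table is its reward at $y$ minus its reward at $x$. For $\gamma\ge0$, let $M(\gamma)$ be the largest gain of an obedient table with gap at most $\gamma$.

\begin{lemma}\label{lem:pairs}
There is a decomposition $\pi=\sum_j\pi_j$, with each $\pi_j$ supported on one feature or on an ordered pair $(x_j,y_j)$, such that
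\[
U_0(\pi)+N\ \ge\ \sum_j\big(U_0(\pi_j)+N_j\big).
\]
Here $N_j=0$ for a single feature, and $N_j$ is the value $M(c(x_j,y_j))$ of the population $\pi_j$ for a pair.
\end{lemma}

\begin{proof}
We work on the support of $\pi$. By linear programming duality, there are multipliers $z(x,y)\ge0$ for the constraints \eqref{eq:ic} such that \emph{every} obedient table $m$ for $\pi$ satisfies
\begin{equation}\label{eq:dual}
U_0(\pi)+N\ \ge\ U(m)+\sum_{x,y}z(x,y)c(x,y)-\sum_xd(x)q_m(x).
\end{equation}
Here $d(x)=\sum_yz(y,x)-\sum_yz(x,y)$ is the net flow into $x$.

Decompose the flow $z$ into cycles and into paths from $\{d<0\}$ to $\{d>0\}$. Delete the cycles and replace each path by the edge joining its ends. This gives a flow $z'$ with the same net flows $d$, supported on pairs $(x,y)$ with $d(x)<0<d(y)$. Since $c$ is nonnegative and sub-additive, $\sum z'c\le\sum zc$.

For each pair with $z'(x,y)>0$, form the population $\pi_{xy}$ with masses
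\[
\pi_{xy}(x)=\pi(x)\frac{z'(x,y)}{|d(x)|},\qquad\pi_{xy}(y)=\pi(y)\frac{z'(x,y)}{d(y)}.
\]
Each feature with $d(x)=0$ forms a population by itself. These populations sum to $\pi$. For each pair, choose an obedient table $m_{xy}$ of largest gain among those with gap at most $c(x,y)$. For each single feature, choose its blank table. Let $m$ be the sum of all these tables. It is obedient, and $U(m)=\sum_j(U_0(\pi_j)+N_j)$.

At a feature with $d\ne0$, the reward $q_m$ is the average of that feature's rewards in the pairs containing it, with weights $z'/|d|$. Therefore
\[
\sum_xd(x)q_m(x)=\sum_{x,y}z'(x,y)\big(q_{m_{xy}}(y)-q_{m_{xy}}(x)\big)\le\sum_{x,y}z'(x,y)c(x,y)\le\sum_{x,y}z(x,y)c(x,y).
\]
Substituting in \eqref{eq:dual} gives $U_0(\pi)+N\ge U(m)$. We did not need $m$ to satisfy \eqref{eq:ic}.
\end{proof}

\subsection{The Value of Noise on Two Features}

In this subsection, $U_0$, $I$ and $M$ refer to a fixed population $\pi$ on an ordered pair $(x,y)$.

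\begin{lemma}\label{lem:two}
For every $\gamma\ge0$, a profile with gap at most $\gamma$, applied to the true features, has gain at most
\[
\min\{\Lambda(w)M(\gamma),\ \varphi(M(\gamma),I)\}.
\]
If $\gamma=0$ or $\gamma\ge1$, its gain is at most $M(\gamma)$.
\end{lemma}

The rest of the subsection proves this lemma. Mixing tables shows that $M$ is concave. It is also nondecreasing, and $0\le M\le I$. Put
\[
A_i=\pi(y)v_i(y),\qquad B_i=-\pi(x)v_i(x),\qquad\tau_i=\min\{A_i,B_i\}.
\]
The $A_i$ are nonincreasing and the $B_i$ are nondecreasing. Jury $i$'s utility is $A_if_i(y)-B_if_i(x)$, and without information she gets $(A_i-B_i)^+$.

Suppose first that no $\tau_i$ is positive. Give $y$ the grade $\#\{i:A_i>0\}$ and give $x$ the grade $\#\{i:B_i\le0\}$, which is at least as high. This table is obedient, has gain $I$ and has gap at most 0. Thus $M\equiv I$, and the lemma holds.

Otherwise, list the positive $\tau_i$ as $t_1\ge\dots\ge t_K>0$, and let $\omega_1,\dots,\omega_K$ be the corresponding shares. Put $\gamma_n=\omega_1+\dots+\omega_n$ and $\gamma_0=0$. Let $T$ be the concave piecewise linear function with $T(0)=0$, slope $t_n$ on $[\gamma_{n-1},\gamma_n]$, and slope 0 after $\gamma_K$. For $\lambda\ge0$, let
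\[
J(\lambda)=\{i:\tau_i>\lambda\},\qquad S(\lambda)=\sum_iw_i(\tau_i-\lambda)^+.
\]
If $\lambda$ is a supergradient of $T$ at $\gamma>0$, then $0\le\lambda\le t_1$, and
\begin{equation}\label{eq:conj}
T(\gamma)=\lambda\gamma+S(\lambda),\qquad\sum_{i\in J(\lambda)}w_i\le\gamma.
\end{equation}
These relations also hold for $\gamma=0$ and $\lambda=t_1$.

The first claim says that commitment can do no better than to spend the available gap on the Juries with the largest $\tau_i$.

\begin{claim}\label{cl:commit}
$I=T(\gamma_K)$, and every profile with gap at most $\gamma$ has gain at most $T(\gamma)$.
\end{claim}

\begin{proof}
Choose $i^*$ with $\tau_{i^*}=t_1$. Then $A_i\ge t_1$ for $i\le i^*$, and $B_i\ge t_1$ for $i\ge i^*$. So every $\lambda\in[0,t_1]$ is at most $\max\{A_i,B_i\}$. Checking the cases $A_i\ge B_i$ and $A_i<B_i$ gives
\[
(A_i-\lambda)^++(\lambda-B_i)^+=(A_i-B_i)^++(\tau_i-\lambda)^+.
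\]
At $\lambda=0$, this shows that $I=S(0)=T(\gamma_K)$. For $\lambda$ as in \eqref{eq:conj}, a profile with gap at most $\gamma$ has utility at most
\[
\lambda\gamma+\sum_iw_i\big[(A_i-\lambda)f_i(y)+(\lambda-B_i)f_i(x)\big]\le\lambda\gamma+U_0+S(\lambda)=U_0+T(\gamma).\qedhere
\]
\end{proof}

Next, we construct a signal to which only the Juries in $J(\lambda)$ respond.

\begin{claim}\label{cl:key}
Let $\lambda$ be a supergradient of $T$ at $\gamma>0$, and let $S=S(\lambda)$. Then
\[
M\Big(\frac{\gamma S}{T(\gamma)}\Big)\ \ge\ \frac{S^2}{T(\gamma)}.
\]
\end{claim}

\begin{proof}
If $\lambda=t_1$, then $S=0$ and there is nothing to prove. Assume $\lambda<t_1$. The set $J(\lambda)$ is the intersection of a prefix and a suffix, so it is an interval $\{a+1,\dots,b\}$. It contains $i^*$. A Jury $i\le a$ has $A_i>\lambda$, and hence $B_i\le\lambda$. Likewise, a Jury $i>b$ has $A_i\le\lambda$. Put
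\[
\rho=\frac{\lambda}{B_b},\qquad\rho'=\frac{\lambda}{A_{a+1}},\qquad p=\frac{1-\rho'}{1-\rho\rho'},\qquad p'=\frac{1-\rho}{1-\rho\rho'}.
\]
Both $\rho$ and $\rho'$ are at most $\lambda/t_1<1$. Use the grades $a$ and $b$ with the following probabilities, whose rows sum to 1:
\[
\begin{array}{c|cc}
&\text{grade }a&\text{grade }b\\\hline
x&p'&\rho p\\
y&\rho'p'&p
\end{array}
\]

\emph{Obedience.} Accepting grade $b$ is worth $p(A_i-\rho B_i)$ to Jury $i$. For $i\le b$, we have $A_i>\lambda\ge\rho B_i$. For $i>b$, we have $A_i\le\lambda\le\rho B_i$. Accepting grade $a$ is worth $p'(\rho'A_i-B_i)$. For $i\le a$, we have $\rho'A_i\ge\lambda\ge B_i$. For $i>a$, we have $\rho'A_i\le\lambda<B_i$. So the table is obedient.

\emph{Gain.} Let $\kappa=\min\{p,p'\}$. A Jury outside $J(\lambda)$ optimally takes the same action on both grades, so her gain is 0. A Jury in $J(\lambda)$ has utility
\[
p(A_i-\rho B_i)=A_i-B_i+p'(B_i-\rho'A_i).
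\]
Subtracting $(A_i-B_i)^+$ leaves $\min\{p(A_i-\rho B_i),\,p'(B_i-\rho'A_i)\}\ge\kappa(\tau_i-\lambda)$. So the gain of the table is at least $\kappa S$.

\emph{Gap.} We have $p(1-\rho)=p'(1-\rho')\le\kappa$. By \eqref{eq:conj}, the gap $(W_b-W_a)\,p(1-\rho)$ is at most $\kappa\gamma$.

Finally, $T(\gamma)\le t_1\gamma$ gives
\[
\kappa\ge1-\frac{\lambda}{t_1}\ge1-\frac{\lambda\gamma}{T(\gamma)}=\frac S{T(\gamma)}.
\]
Use this table with probability $S/(\kappa T(\gamma))$, and the blank table otherwise. The mixture has gap at most $\gamma S/T(\gamma)$ and gain at least $S^2/T(\gamma)$.
\end{proof}

Taking $\gamma=\gamma_K$ and $\lambda=0$ shows that $M=T=I$ on $[\gamma_K,\infty)$. As $\gamma_K\le1$ and $T(0)=0$, the last assertion of Lemma \ref{lem:two} follows. The next two claims complete its proof.

\begin{claim}\label{cl:harmonic}
$T(\gamma)\le\Lambda(w)M(\gamma)$ for all $\gamma\ge0$.
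\end{claim}

\begin{proof}
Let $L_n=1+\sum_{j=n+1}^K\omega_j/\gamma_j$ and $T_n=T(\gamma_n)$. Appending the remaining shares to $\omega_1,\dots,\omega_K$ shows that $L_n\le L_1\le\Lambda(w)$. Since $M$ is concave and $T$ is linear between its breakpoints, it suffices to prove that $M(\gamma_n)\ge T_n/L_n$ for $1\le n\le K$. We use downward induction. The case $n=K$ was just shown.

Let $n<K$, $s=\omega_{n+1}/\gamma_{n+1}$ and $S=S(t_{n+1})$. The slope $t_{n+1}$ is a supergradient at both $\gamma_n$ and $\gamma_{n+1}$. Together with \eqref{eq:conj}, this gives
\[
\gamma_n=(1-s)\gamma_{n+1},\qquad L_n=L_{n+1}+s,\qquad T_n=(1-s)T_{n+1}+sS.
\]
If $S\le T_n/L_n$, then concavity and the induction hypothesis give
\[
M(\gamma_n)\ge(1-s)M(\gamma_{n+1})\ge\frac{T_n-sS}{L_{n+1}}\ge\frac{T_n(1-s/L_n)}{L_{n+1}}=\frac{T_n}{L_n}.
\]
If $S>T_n/L_n$, consider the weights
\[
\alpha=\frac{sT_n}{L_nS}\le s,\qquad\alpha'=\frac{(1-s)L_{n+1}}{L_n}\le1-s.
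\]
They satisfy $\alpha\cdot\gamma_nS/T_n+\alpha'\gamma_{n+1}=\gamma_n$. Put the remaining weight at 0. By concavity, Claim \ref{cl:key} and the induction hypothesis,
\[
M(\gamma_n)\ge\alpha\frac{S^2}{T_n}+\alpha'\frac{T_{n+1}}{L_{n+1}}=\frac{sS+(1-s)T_{n+1}}{L_n}=\frac{T_n}{L_n}.\qedhere
\]
\end{proof}

\begin{claim}\label{cl:log}
$T(\gamma)\le\varphi(M(\gamma),I)$ for all $\gamma\ge0$.
\end{claim}

\begin{proof}
The ratio $T(\gamma)/\varphi(M(\gamma),I)$ is continuous for $\gamma>0$ and equals 1 for $\gamma\ge\gamma_K$. It tends to 0 as $\gamma\to0$, because $T(\gamma)\le t_1\gamma$ and $M(\gamma)\ge\gamma I/\gamma_K$ for $\gamma\le\gamma_K$. Hence it attains its maximum $\alpha$ at some $\gamma>0$. We show that $\alpha\le1$.

Let $\gamma'\mapsto\nu+\mu\gamma'$ be a supporting line of $M$ at $\gamma$. Then $\nu\ge M(0)\ge0$. Put $u=M(\gamma)=\nu+\mu\gamma>0$ and $\ell=\ln(I/u)\ge0$. The concave function $\varphi(\cdot,I)$ has value $u(1+\ell)$ and derivative $\ell$ at $u$. So, for all $\gamma'\ge0$,
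\[
T(\gamma')\le\alpha\,\varphi(M(\gamma'),I)\le\alpha\big(u(1+\ell)+\ell\mu(\gamma'-\gamma)\big),
\]
with equality at $\gamma'=\gamma$. Thus $\lambda=\alpha\ell\mu$ is a supergradient of $T$ at $\gamma$, and
\[
T(\gamma)=\alpha u(1+\ell),\qquad S=S(\lambda)=T(\gamma)-\lambda\gamma=\alpha(u+\ell\nu).
\]
Claim \ref{cl:key} and the supporting line give $S^2\le\nu T(\gamma)+\mu\gamma S$. Substituting and dividing by $\alpha$,
\[
\alpha(u+\ell\nu)^2\le\nu u(1+\ell)+(u-\nu)(u+\ell\nu)=u^2+2\ell\nu u-\ell\nu^2\le(u+\ell\nu)^2.
\]
Hence $\alpha\le1$.
\end{proof}

\subsection{Combining the Pairs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take the decomposition of Lemma \ref{lem:pairs} and the optimal profile of Lemma \ref{lem:lip}. Let $G_j$ be the gain of this profile on $\pi_j$, and let $I_j$ be the value of $I$ for $\pi_j$. On a pair, the profile has gap at most $c(x_j,y_j)$. So Lemma \ref{lem:two} gives $G_j\le\Lambda(w)N_j$ and $G_j\le\varphi(N_j,I_j)$. On a single feature, these hold because $G_j\le0=N_j=I_j$.

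Let $b=\sum_jU_0(\pi_j)-U_0(\pi)$. It is nonnegative, since $a\mapsto a^+$ is sub-additive. We have
\[
G=b+\sum_jG_j,\qquad I=b+\sum_jI_j,\qquad N\ge b+\sum_jN_j.
\]
Therefore $G\le b+\Lambda(w)\sum_jN_j\le\Lambda(w)N$. By the super-additivity and monotonicity of $\varphi$,
\[
G\le\varphi(b,b)+\sum_j\varphi(N_j,I_j)\le\varphi\Big(b+\sum_jN_j,\ I\Big)\le\varphi(N,I).
\]
If every cost is 0 or at least 1, then $G_j\le N_j$ for all $j$, so $G\le N$. The reverse inequality always holds, because committed Juries can simulate the noise.
\end{proof}

\section{Can Any Noise Do Better?}\label{sec:tight}

One might hope to do better with more signals, or by tolerating some manipulation. The next theorem rules this out, even if effort is not subtracted from the gain. It uses two features and a cost function that is simple in the sense of \cite{BG20}.

\begin{theorem}\label{thm:tight}
Let $\delta>0$. In each of the following cases there is a market of the form \eqref{eq:lead}, with two features and with all $r_i\in[1-\delta,1]$, that has the stated property.
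\begin{enumerate}
\item For any given collection of shares $w$: $G>0$, and every equilibrium under every noise has utility at most $U_0+(1+\delta)G/\Lambda(w)$.
\item For any given $\nu\in(0,1]$: $G\ge(\nu\ln(e/\nu)-\delta)I$ with $I>0$, and every equilibrium under every noise has utility at most $U_0+(\nu+\delta)I$.
\end{enumerate}
\end{theorem}

\begin{proof}
Index the shares in an order that attains $\Lambda=\Lambda(w)$. Let $\tau_i=\sum_{l\ge i}w_l/W_l$, so that $\tau_1=\Lambda$ and $\tau_{k+1}=0$. Exchanging the order of summation gives
\begin{equation}\label{eq:equal}
\sum_{i\le j}w_i(\tau_i-\tau_{j+1})=W_j\qquad(0\le j\le k).
\end{equation}
Let $\X=\{x,y\}$ with equal masses, $h(x)=0$ and $h(y)=\frac12$. Let $r_i=1-\epsilon\tau_i$, where $0<\epsilon\le1/(2\Lambda)$. Fix $n\in\{1,\dots,k\}$, and set $c(x,y)=W_n$ and $c(y,x)=0$.

Then $v_i(y)=\epsilon\tau_i/2$ and $v_i(x)=-r_i$. So $U_0=0$, and $I=\epsilon/4$ by \eqref{eq:equal}. Suppose that the first $n$ Juries commit to accepting exactly $y$, and the others commit to rejecting everybody. Then nobody needs to move, and \eqref{eq:equal} gives
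\begin{equation}\label{eq:lowG}
G\ge I\cdot W_n(1+\tau_{n+1}).
\end{equation}

Now take any noise and any equilibrium. Let $P_x$ and $P_y$ be the signal distributions, after manipulation, of the contestants whose true features are $x$ and $y$. Let $F(s)=\sum_iw_if_i(s)$. A contestant at $x$ can copy the behavior of one at $y$ at a cost of at most $W_n$. Hence
\begin{equation}\label{eq:copy}
\sum_sF(s)\big(P_y(s)-P_x(s)\big)\le W_n.
\end{equation}
Accepting $s$ is worth $D_i(s)=I\tau_iP_y(s)-r_iP_x(s)/2$ to Jury $i$, and this is nonincreasing in $i$. Let $j(s)=\#\{i:D_i(s)>0\}$. Then $F(s)\ge W_{j(s)}$. If $F(s)>0$, then $D_1(s)\ge0$, which implies $P_x(s)\le\epsilon\Lambda P_y(s)$. So \eqref{eq:copy} gives
\[
(1-\epsilon\Lambda)\sum_sW_{j(s)}P_y(s)\le W_n.
\]
Fix $s$ and let $j=j(s)$. We have $P_x(s)/2\ge I\tau_{j+1}P_y(s)$. For $j<k$ this follows from $D_{j+1}(s)\le0$ and $r_{j+1}\le1$, and for $j=k$ it is trivial. Therefore
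\[
D_i(s)\le IP_y(s)(\tau_i-r_i\tau_{j+1})\le IP_y(s)(\tau_i-\tau_{j+1}+\epsilon\Lambda^2).
\]
By \eqref{eq:equal}, the market's utility satisfies
\begin{equation}\label{eq:upN}
\sum_s\sum_{i\le j(s)}w_iD_i(s)\le I(1+\epsilon\Lambda^2)\sum_sW_{j(s)}P_y(s)\le I\cdot W_n\cdot\frac{1+\epsilon\Lambda^2}{1-\epsilon\Lambda}.
\end{equation}

For the first part, take $n=1$ and note that $1+\tau_2=\Lambda$. For the second, take equal shares, $n=\lceil\nu k\rceil$ and $k$ large. Then $W_n\to\nu$ and $\tau_{n+1}=H_k-H_n\to\ln(1/\nu)$. In both cases, take $\epsilon$ small in \eqref{eq:lowG} and \eqref{eq:upN}.
\end{proof}

The assumption that the market is ordered cannot be dropped.

\begin{proposition}
There is an unordered market of two Juries in which $G>0$, but every equilibrium under every noise has gain 0.
\end{proposition}

\begin{proof}
Take two equally likely features $x,y$ and zero costs. Let $w=(\frac23,\frac13)$, $v_1(y)=v_2(x)=1$ and $v_1(x)=v_2(y)=-1$. Then $U_0=0$. The profile with $f_1(y)=\frac12$, $f_2(x)=1$ and $f_1(x)=f_2(y)=0$ has a constant reward and gain $\frac13$.

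In an equilibrium, with the notation above, $F(s)=\frac23$ when $P_y(s)>P_x(s)$, and $F(s)=\frac13$ when $P_y(s)<P_x(s)$. So the expected rewards of the two kinds of contestants differ by $\frac13\sum_s(P_y(s)-P_x(s))^+$. As moving is free, this difference is 0. Hence $P_x=P_y$.
\end{proof}

\emph{Remark}: In an ordered market, the whole loss comes from the signal being shared. Let $q$ be the optimal reward in Lemma \ref{lem:lip}. By the ordering, the profile $g_i=\min\{1,(q-W_{i-1})^+/w_i\}$ is also optimal. Replacing one $g_i$ by a constant changes the reward into a nondecreasing 1-Lipschitz function of $q$, which is still in $\Lp{c}$. By optimality, Jury $i$ weakly prefers $g_i$ to both constant classifiers. So, as in \cite{Whi19}, she obeys a confidential recommendation drawn according to $g_i$. An agency that can keep $k$ separate recommendations secret therefore attains $G$.

\section{Noise Can Reproduce Commitment When Costs Differ}\label{sec:private}

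Suppose that subpopulations have different cost functions. We can apply Theorem \ref{thm:main} to the shortest-path closure of their pointwise minimum. Then nobody manipulates, so every Jury has the same accuracy on subpopulations with identical qualifications. This is the fairness notion of \cite{BG20}. The guarantees hold relative to the best joint commitment that deters all manipulation.

For the uniform market, we can also compete with commitments that allow manipulation. There are finitely many types $\theta$ with a given distribution. Type $\theta$ is qualified with probability $h(\theta)$, and pays $c_\theta(y)\ge0$ to present the feature $y$. We assume nothing else about the costs.

There is one Jury for each threshold $\xi\in[0,1]$, with uniform shares, and she gets $h-\xi$ from accepting. The best way to give a feature the reward $a$ is for the Juries with $\xi\le a$ to accept it. This yields
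\[
R(a,h)=ah-a^2/2=h^2/2-(a-h)^2/2.
\]
So a joint commitment is a reward $q:\X\to[0,1]$ together with a best response $\theta\mapsto\Delta(\theta)$. Its utility and efficiency are
\[
U(q,\Delta)=\E\big[R(q(\Delta(\theta)),h(\theta))\big],\qquad E(q,\Delta)=U(q,\Delta)-\E\big[h(\theta)c_\theta(\Delta(\theta))\big].
\]
A most efficient commitment exists by compactness. Here $U_0=(\E h)^2/2$. Without commitment, the reward for a signal $s$ of positive probability is $\E[h\mid s]$.

\begin{theorem}\label{thm:private}
Let $(q,\Delta)$ be a most efficient joint commitment in the uniform market. There is a noise with an equilibrium in which every type $\theta$ presents $\Delta(\theta)$ and has expected reward $q(\Delta(\theta))$, and the market's utility is at least
\[
U_0+\tfrac12\big(U(q,\Delta)-U_0\big).
\]
The constant $\frac12$ cannot be improved.
\end{theorem}

\begin{proof}
\emph{Flattening the reward.} Let $\psi$ be a nondecreasing 1-Lipschitz map from the range of $q$ to $[0,1]$, and let $q'=\psi\circ q$. We claim that
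\begin{equation}\label{eq:flat}
E(q',\Delta)\le E(q,\Delta),
\end{equation}
although $\Delta$ need not be a best response to $q'$.

Fix $\theta$ and let $y=\Delta(\theta)$. Under $q'$, no feature with a larger value of $q$ is strictly better than $y$, since its advantage in reward has not grown. So there is a best response $y'=\Delta'(\theta)$ to $q'$ with $q(y')\le q(y)$. It satisfies
\[
c_\theta(y)-c_\theta(y')\ge q'(y)-q'(y')\ge0.
\]
Since $\partial R/\partial a\le h$ for $a\ge0$, the move from $y$ to $y'$ saves at least as much weighted effort as it loses utility. Thus $E(q',\Delta)\le E(q',\Delta')\le E(q,\Delta)$, which proves \eqref{eq:flat}.

\emph{First-order conditions.} Let $\pi$ be the distribution of $\Delta(\theta)$. On its support, put
\[
\bar h(y)=\E[h\mid\Delta(\theta)=y],\qquad d(y)=\pi(y)\big(\bar h(y)-q(y)\big).
\]
Apply \eqref{eq:flat} with $\psi(a)$ equal to $a+\epsilon$ truncated to $[0,1]$, for $\epsilon$ of either sign. Truncation does not decrease $R$, so letting $\epsilon\to0$ gives $\sum_yd(y)=0$. Next apply \eqref{eq:flat} with $\psi(a)=a-\epsilon\one_{a>t}$, for $t\ge0$ and small $\epsilon>0$. This gives $\sum_{y:\,q(y)>t}d(y)\ge0$.

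Hence, matching the negative and positive parts of $d$ in the order of $q$ yields a flow $z(x,y)\ge0$ with net inflows $d$. It is supported on pairs with $d(x)<0<d(y)$ and $q(x)\le q(y)$. Each such pair satisfies
\[
\bar h(x)<q(x)\le q(y)<\bar h(y).
\]

\emph{The noise.} A supported feature with $d=0$ is revealed. Any other supported feature is assigned at random to a pair containing it, with probability proportional to $z$. Within the pair $(x,y)$, the feature is revealed with probability
\[
p=\frac{q(y)-q(x)}{\bar h(y)-\bar h(x)}\in[0,1),
\]
and otherwise only the pair is announced. Features outside the support produce a separate signal that all Juries reject. This is optimal for them, as the signal never occurs.

The pair $(x,y)$ contains mass $z(x,y)/(q(x)-\bar h(x))$ of $x$ and mass $z(x,y)/(\bar h(y)-q(y))$ of $y$. So $\bar h$ and $q$ have the same mean $\eta$ on the pair. The expected reward within the pair is $p\bar h+(1-p)\eta$. It has the same mean and the same gap as $q$, so it equals $q$ at both features. Thus every supported feature has expected reward $q$, and every other feature has reward $0\le q$. It follows that $\Delta$ is still a best response.

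\emph{The gain.} Let $Z=\E[h\mid s]$ and $Q=q(\Delta(\theta))$, so that $\E[Z\mid\theta]=Q$. The market's gain under the noise is
\[
\tfrac12\Var(Z)=\tfrac12\Cov(Z,h)=\tfrac12\Cov(Q,h).
\]
As $\E Q=\E h$, its gain under commitment is $U(q,\Delta)-U_0=\Cov(Q,h)-\frac12\Var(Q)\le\Cov(Q,h)$.

\emph{Tightness.} Take two equally likely types, with $h=0$ and $h=1$, and two features $x,y$. The first type pays $\gamma\in(0,1)$ to present $y$, and all other costs are 0. The rewards $q(x)=\frac{1-\gamma}2$ and $q(y)=\frac{1+\gamma}2$ separate the types without effort and gain $\gamma/4-\gamma^2/8$. In any equilibrium under noise, the expected reward of the second type exceeds that of the first by at most $\gamma$. So the gain is $\frac12\Cov(Z,h)\le\gamma/8$. Let $\gamma\to0$.
\end{proof}

\section{Discussion}

Our results support the policy suggestion of \cite{BG20} and identify its limits. When institutions differ only in selectivity, an agency that controls the published grades can remove all manipulation and recover a $1/H_k$ share of what a binding agreement would achieve. Every institution remains free to use its best deterministic rule. A larger share cannot be guaranteed, because institutions that benefit very little from a signal still use it, and so add to the incentive to game it.

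Three limitations remain. The noise is designed with knowledge of the population, the costs and the Juries' objectives. We construct one good equilibrium, and do not claim that it is unique. Finally, Theorem \ref{thm:private} covers only the uniform market, and it bounds the Juries' gain at unchanged effort, which does not give a ratio for efficiency. We do not know whether an analogous statement, with the factor $\Lambda(w)$, holds for private costs in every ordered market.

\end{document}
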